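# Using Options to Evaluate Primitive Policies: A Sampling Theorem for Long Horizon Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling can evaluate a policy under partial observability, but at a cost exponential in the horizon $H$. Options lasting $J$ steps reduce the exponent to $H/J$, provided that the evaluation policy uses the same options. We show when this proviso can be removed. Suppose that the hidden state changes with probability at most $\eta$ per step, and that every logged action is held for $J$ steps. The hidden state and observation spaces are arbitrary. Such data determine the value of every primitive, history-dependent policy if $\eta$ is below the threshold $\sin(\pi/J)/(1+\sin(\pi/J))$, and they need not do so above it. Below the threshold, the minimax mean squared error from $n$ episodes is $n^{-\omega+o(1)}$, where $\omega$ is an explicit harmonic measure. With a suitable option length, $e^{O(1+\eta H)}\epsilon^{-2-\delta}$ episodes give accuracy $\epsilon$, for any fixed $\delta>0$. The cost is thus governed by the expected number of hidden state changes, however many decisions are made. Uniformly random primitive actions cannot give this guarantee.

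## 1 Introduction

Off-policy policy evaluation (OPE) predicts the performance of an evaluation policy from data collected by a behavior policy. In health care, education and marketing, the state of the person involved is hidden, which makes importance sampling (IS) [2] attractive. These applications also have long horizons, often because decisions are made much more frequently than the person changes. IS pays for every decision, and its variance can be exponential in their number $H$.

Guo, Thomas and Brunskill [1] proposed options [3] as a remedy. If both policies choose among the same options, each lasting at least $J$ steps, the exponent falls from $H$ to $H/J$. However, this changes the policy being evaluated. A policy that responds to every new observation takes action sequences that have probability zero in the logs, so no importance weights exist for it.

Later work obtains better horizon dependence from other assumptions. These include an observed Markov state [4], mixing together with per-step overlap [5], and observations that reveal the hidden state together with coverage conditions [6]. Some forms of the last assumptions are insufficient when the behavior policy depends on history [7, 8]. Dann et al. [9] extrapolate the rewards of memoryless policies in MDPs of rank $d$, at cost $H^{O(d)}$. Mou et al. [10] dispense with overlap in one-step problems by assuming a kernel model. Repeating actions is known to be useful at high control frequencies [11, 12]. In particular, Metelli et al. [11] learn policies that hold their actions from primitive data, which is the opposite direction to ours.

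We determine when, and how accurately, data collected with options can evaluate all primitive policies. The environment may be any time-homogeneous partially observable MDP (POMDP) whose hidden state changes with probability at most $\eta$ per step. We find a sharp threshold, asymptotically $J\eta=\pi$, and the exact minimax exponent below it. We then prove a bound exponential only in $H/J$, as in [1], but for arbitrary evaluation policies. We assume nothing about mixing, rank, observability or the number of states. To our knowledge, no earlier result gives these rates.

Several ingredients are borrowed. Aliasing through the non-uniqueness of matrix roots and logarithms is classical when the state is observed [13, 14]. The approximation argument follows Walsh [15], and harmonic measure is known to govern the stability of analytic continuation [16]. Lower bounds by duality and complex analysis appear in population recovery [17]. Signed combinations of experiments and extrapolation to zero noise come from quantum error mitigation [18]. Our accounting of bias and variance is a form of real interpolation [19].

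## 2 Background

There are $A\ge2$ actions, and the hidden state and observation spaces are arbitrary measurable spaces. At step $t$, in hidden state $s_t$, the agent sees $o_t\sim O(\cdot\mid s_t)$ and picks $a_t$. It receives $r_t\sim Q(\cdot\mid s_t,a_t)$ in $[0,1]$, and the state moves to $s_{t+1}\sim P_{a_t}(s_t,\cdot)$. Each draw uses fresh randomness. The kernels and the initial distribution are unknown.

**Definition 1.** For $0<\eta\le1$, the environment is **$\eta$-slow** if $P_a=(1-\eta)I+\eta K_a$ for some Markov kernels $K_a$.

For discrete states, this says that $P_a(s,s)\ge1-\eta$. We call a step at which $K_a$ is applied an *event*. An $\eta$-slow environment is also $\eta'$-slow for every $\eta'\ge\eta$, and we assume that a valid $\eta$ is known. Observations and rewards may vary at every step.

The evaluation policy $\pi_e$ is any known, randomized, history-dependent policy. Its value is $V=\mathbb E_{\pi_e}G$, where $G\in[0,1]$ is a known function of the first $H$ observations, actions and rewards. All our lower bounds use $G=\frac1H\sum_{t\le H}r_t$.

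Option $a$ repeats action $a$ for $J\ge2$ steps. A **$J$-step behavior policy** chooses an option at steps $1,J+1,2J+1,\dots$. The data are $n$ episodes, with all observations, actions and rewards recorded. Episodes may be longer than $H$. Our upper bounds apply to two kinds of known behavior policy, and we assign each a *radius* $R_b$.

- A **$p$-exploratory** policy gives each option probability at least $p>0$ after every history. Its radius is $p^{-1/2}$.
- The **persistent** policy draws a uniform option and an integer $d\ge1$ with probability $1/(d(d+1))$, runs that option $d$ times, and starts again. Its radius is $1$. Heavy-tailed repetition of this kind was proposed for exploration in [12].

## 3 Options and Aliasing

The spectrum of $P_a$ lies in the disc with center $1-\eta$ and radius $\eta$. This disc lies in the sector $|\arg z|<\pi/J$, on which $z\mapsto z^J$ is injective, exactly when $\eta<\eta_J$, where
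$$\eta_J=\frac{\sin(\pi/J)}{1+\sin(\pi/J)}.$$
For example, $\eta_2=1/2$, $\eta_4\approx0.41$ and $\eta_{10}\approx0.24$. As $J$ grows, $J\eta_J\to\pi$.

Let $\pi^\circ$ be the policy that takes action 1 once and action 2 afterwards.

**Theorem 1.** *Suppose that $\eta>\eta_J$, or that $\eta=\eta_J$ and $J\ge3$. There are two $\eta$-slow environments that give the same distribution of data under every $J$-step behavior policy, but in which $\pi^\circ$ has different values for every $H\ge3$.* **Proof.** See appendix.

This happens even though observations are recorded at every step. An action can move the state invisibly, with an effect that only a different action reveals.

## 4 Evaluating Primitive Policies with Options

Below the threshold, $P_a$ is a function of $P_a^J$. This does not yet give an estimator, because $P_a^J$ acts on an unknown space and is never observed. The attainable accuracy depends on how nearly its possible spectrum surrounds the origin. Define
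$$F_{\eta,J}(\zeta)=(1-\eta+\eta\zeta)^J,\qquad \Omega_{\eta,J}=F_{\eta,J}(\{|\zeta|\le1\}).$$

**Definition 2.** For a compact set $E\subset\mathbb C$, let $\omega_R(E)$ be the probability that planar Brownian motion started at $0$ reaches the circle $|u|=R$ before touching $E$. Write $\omega(\eta,J)=\omega_1(\Omega_{\eta,J})$.

When $\eta<\eta_J$, the set $\Omega_{\eta,J}$ misses $(-\infty,0]$, so $\omega_R(\Omega_{\eta,J})>0$ for all $R$. It has interior points in the unit disc, so $\omega(\eta,J)<1$.

**Theorem 2.** *Let $\eta<\eta_J$, let the behavior policy have radius $R_b$, and let $0<\gamma<\omega_{R_b}(\Omega_{\eta,J})$. There is a constant $C=C(\eta,J,\gamma,A,R_b)$ with the following property. For all $H$, $\pi_e$, $G$ and $n\ge2$, an estimator that reads only the first $C\log n$ options of each episode satisfies*
$$\mathbb E(\widehat V-V)^2\le C^Hn^{-\gamma}$$
*in every $\eta$-slow environment.* **Proof.** See Section 6 and the appendix.

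Thus every exploratory behavior policy gives a polynomial rate, all the way up to the threshold. The exponent attained by the persistent policy is the best possible.

**Theorem 3.** *Let $\eta<\eta_J$ and $\gamma>\omega(\eta,J)$. There is $c_0>0$ such that the following hold for $\pi_e=\pi^\circ$ and all $H\ge3$.*

*(a) For every $J$-step behavior policy, every estimator has mean squared error (MSE) at least $c_0n^{-\gamma}$ in some $\eta$-slow environment. The behavior policy may adapt across episodes, and episodes may be arbitrarily long.*

*(b) If episodes contain at most $d$ options, there are two $\eta$-slow environments with the same distribution of data whose values differ by at least $c_0^{d+1}$.*

**Proof.** See appendix.

For each fixed $H\ge3$, the minimax MSE attainable with $J$-step options, for the worst evaluation policy, is therefore
$$n^{-\omega(\eta,J)+o(1)}.$$
Part (b) shows that episodes of order $\log n$ options are necessary for any polynomial rate.

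## 5 Options and Long Horizons

We now replace the factor $C^H$ by $C^{1+H/J}$, with $C$ independent of $J$. If $J\eta=\theta$ and $J\to\infty$, then $F_{\eta,J}$ tends to $F_\theta(\zeta)=e^{\theta(\zeta-1)}$. Let $\Omega_\theta=F_\theta(\{|\zeta|\le1\})$.

**Theorem 4.** *Let $0<\theta<\pi$ and $0<\gamma<\omega_{R_b}(\Omega_\theta)$. There are $C$ and $J_0$, depending only on $\theta,\gamma,A,R_b$, with the following property. Let $J\ge J_0$ and $\eta\le\theta/J$, and let the behavior policy have radius $R_b$. For all $H$, $\pi_e$, $G$ and $n\ge2$, an estimator that reads only the first $C\log n$ options of each episode satisfies*
$$\mathbb E(\widehat V-V)^2\le C^{1+H/J}n^{-\gamma}$$
*in every $\eta$-slow environment. Moreover, $\omega(\theta/J,J)\to\omega_1(\Omega_\theta)$, so for the persistent policy no exponent above $\omega_1(\Omega_\theta)$ is possible.* **Proof.** See appendix.

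The set $\Omega_\theta$ contains the arc $|u|=e^{-\theta}$, $|\arg u|\le\theta$. Hence $\omega_1(\Omega_\theta)\le1-\theta/\pi$, and the exponent vanishes at the threshold. As $\theta\downarrow0$, the set shrinks to the point $1$, which Brownian motion almost surely misses. Hence $\omega_1(\Omega_\theta)\to1$, which gives nearly parametric rates.

**Corollary 1.** *For each $\delta>0$ there is $C=C(\delta,A)$ with the following property. For every $\eta$ there is a behavior policy such that, for all $H$, $\pi_e$ and $\epsilon\in(0,1)$, root MSE at most $\epsilon$ is attained in every $\eta$-slow environment from*
$$\left\lceil C^{1+\eta H}\epsilon^{-2-\delta}\right\rceil\ \text{episodes}.$$

**Proof.** Take $\gamma=2/(2+\delta)$, choose $\theta$ with $\omega_1(\Omega_\theta)>\gamma$, and put $J=\lfloor\theta/\eta\rfloor$. If $J\ge J_0$, use the persistent policy and $H/J\le2\eta H/\theta$. Otherwise $\eta$ is bounded below by a constant, and IS with uniform primitive actions has MSE at most $A^H/n\le C^{\eta H}/n$. ∎

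By taking medians over batches, a finite class $\Pi$ of policies can be evaluated simultaneously at an extra factor $O(\log|\Pi|)$. The corresponding bound for general POMDPs is exponential in $H$ [20].

The next theorem shows that uniform primitive exploration cannot replace options in Corollary 1, and that the dependence on $\eta H$ must be exponential.

**Theorem 5.** *Let $A=2$, let $H$ be even, let $k\ge1$, and put $\beta=\Pr(\mathrm{Bin}(H/2,\eta)\ge k+1)$. In each case below there is a policy $\pi_e$ for which every estimator has MSE at least $\beta^2/128$ in some $\eta$-slow environment, whatever the length of the episodes.*

*(a) The behavior policy takes independent uniform primitive actions, and $n\le\eta^{-k}/4$.*

*(b) The episodes are drawn independently from any one behavior policy, and $n\le2^k/4$.*

**Proof.** See appendix.

Keep $\eta H$ fixed and let $H\to\infty$, as happens when one system is controlled at higher and higher frequency. Then $\beta$ has a positive limit. By (a), for every $k$ there is a fixed accuracy that costs $\Omega(H^k)$ episodes of uniform primitive data. With options, every fixed accuracy costs $O(1)$ episodes. In (b), the choice $k=\lfloor\eta H/2\rfloor-1$ gives $\beta\ge1/2$, so constant accuracy costs $\Omega(2^{\eta H/2})$ episodes.

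## 6 Rewinding and Dropping Terms

The estimator writes $V$ as an infinite signed sum of quantities that IS over options can estimate. It then drops each term whose noise would exceed the bias of dropping it. This is the principle of the covariance test in [1], applied with worst-case bounds to a different decomposition.

### 6.1 Experiments and Their Price

A *reading* is a pair $(o,r)$. We consider complex-valued kernels that take a hidden state to a fixed number of readings and a new hidden state. A product of kernels runs them from left to right and concatenates their readings. The norm $\|X\|$ is the supremum over starting states of the total variation norm, so $\|XX'\|\le\|X\|\|X'\|$. For a $[0,1]$-valued function $\varphi$ of the readings, $\langle X,\varphi\rangle$ denotes its integral when $X$ starts from the initial distribution.

Let $Y_a$ draw one reading for action $a$ and leave the state unchanged, and let $U_a=P_a^J$. One step of action $a$ is $Y_aP_a$ if we keep its reading, and $P_a$ if we discard it. An **experiment** is a word $w$ of options together with a set of steps whose readings are kept. We identify it with the resulting product of kernels.

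For a $p$-exploratory policy, set $m(w)=p^{|w|}$. For the persistent policy, let $m(w)$ be the maximum of $\prod_i(Ad_i(d_i+1))^{-1}$ over all ways to cut $w$ into constant pieces of lengths $d_i$. In both cases, the product of the behavior probabilities of the options in $w$ is at least $m(w)$ along every history, and
$$m(ww')\ge m(w)m(w'),\qquad m(a^d)^{-1/2}\le\sqrt A\,(d+1)R_b^d.\tag{1}$$

For an experiment $X$ with word $w$, weight each episode that begins with $w$ by the reciprocal of that product, and give other episodes weight zero. The weighted average of $\varphi$ is an unbiased estimate of $\langle X,\varphi\rangle$, with variance at most $1/(n\,m(w))$.

A **term** is a finite linear combination $X=\sum_l\alpha_lX_l$ of experiments, with words $w_l$, that all keep the same number of readings. Its *cost*, *size* and *length* are
$$c=\sum_l|\alpha_l|\,m(w_l)^{-1/2},\qquad b=\sup\|X\|,\qquad d=\max_l|w_l|,$$
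where the supremum is over $\eta$-slow environments. Note that $b\le c$. Estimating $\langle X,\varphi\rangle$ by IS incurs root MSE at most $c/\sqrt n$, while dropping it incurs error at most $b$.

Fix $\gamma\in(0,1)$ and $\kappa>0$. The **price** of a kernel is
$$[X]=\inf\sum_ie^{\kappa d_i}c_i^\gamma b_i^{1-\gamma},$$
where the infimum is over countable families of terms whose sum is $X$ in every $\eta$-slow environment. Any family for which this sum is finite converges absolutely, since $b_i\le c_i$. The price is homogeneous and countably subadditive. Costs and sizes are submultiplicative and lengths are subadditive, so $[XX']\le[X][X']$.

> **Algorithm 1: Rewound importance sampling**
>
> **Input:** $n$ episodes, and an expansion $V=\sum_i\langle X_i,\varphi_i\rangle$ into terms.
> 1. Keep term $i$ if $c_i/\sqrt n\le b_i$ and $d_i\le\gamma\log n/(2\kappa)$. Otherwise drop it.
> 2. Estimate each kept term by IS over options.
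> 3. Return the real part of the sum of these estimates.

**Lemma 1.** *If $M=\sum_ie^{\kappa d_i}c_i^\gamma b_i^{1-\gamma}$ is finite, then Algorithm 1 has root MSE at most $Mn^{-\gamma/2}$.*

**Proof.** The kept terms have total cost at most $M\sqrt n$, so their estimates are summable in $L^2$. A term of permitted length contributes error at most
$$\min(c_i/\sqrt n,\,b_i)\le n^{-\gamma/2}c_i^\gamma b_i^{1-\gamma}.$$
A longer term contributes at most $b_i\le n^{-\gamma/2}e^{\kappa d_i}c_i^\gamma b_i^{1-\gamma}$. Apply the triangle inequality in $L^2$. ∎

### 6.2 Expanding the Value

Condition on the set $T=\{t_1<\dots<t_N\}$ of events among the first $H-1$ transitions. It cuts the horizon into segments of lengths $L_0,\dots,L_N$, on each of which the hidden state is constant. The kernel $Z_L=Y_1^L\cdots Y_A^L$ supplies a segment of length $L$ with one reading per step and per action.

Given such readings for all $H$ steps, we can run $\pi_e$ on them. At each step we show it the observation in the reading for action 1. When it picks action $a$, we give it the reward in the reading for $a$. For $e\in\{1,\dots,A\}^N$, let $\varphi_{T,e}$ be the expectation, over the randomness of $\pi_e$, of
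$$G\cdot\mathbf 1\{a_{t_1}=e_1,\dots,a_{t_N}=e_N\}.$$
This is a known $[0,1]$-valued function of the readings. Splitting trajectories according to $T$ and the actions taken on $T$ gives
$$V=\sum_T\eta^N(1-\eta)^{H-1-N}\sum_e\big\langle Z_{L_0}K_{e_1}Z_{L_1}\cdots K_{e_N}Z_{L_N},\ \varphi_{T,e}\big\rangle.\tag{2}$$
Indeed, the unused readings integrate to one, and the remaining factors are those of the trajectory distribution under $\pi_e$.

It remains to bound the prices of $K_a$ and $Y_a^L$. We do so under the following condition, which the appendix verifies for both Theorem 2 and Theorem 4.

**Condition (S).** $E$ is a closed Jordan domain with analytic boundary, disjoint from $(-\infty,0]$ and contained in $\{|u|<R\}$, where $R>R_b$ and $\omega_R(E)>\gamma$. For some $\lambda>1$, we have $F_{\eta,J}(\{|\zeta|\le\lambda\})\subset E$. Finally, $\eta<1/2$, and both $-J\log(1-2\eta)$ and $1/(J\eta)$ are at most $B$.

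Under (S), constants may depend on $A,\gamma,R_b,E,R,\lambda,B$, but not otherwise on $\eta$ or $J$.

**Lemma 2.** *Under (S), there are $\kappa>0$ and $C$ such that $[K_a]\le C$ and $[U_a^{-1}]\le C$.* **Proof.** See appendix.

**Lemma 3.** *Under (S), with the same $\kappa$, there is $C$ such that $[Y_a^L]\le C^{1+L/J}$ for all $L$.* **Proof.** See appendix.

Lemma 2 lets us rewind the hidden state by one option. Rewinding after every reading would cost $C^L$, and Lemma 3 avoids this. Keeping only every $x$-th reading makes the state move $x$ times faster relative to the readings. We extrapolate from $x=1,2,\dots$ to $x=0$, where the state is frozen.

**Remark.** Theorem 2 also covers options that run a memoryless sub-policy $a$ for $J$ steps, with $\pi_e$ switching among these sub-policies at every step. Include the primitive action in the reading, and let $\Gamma_a$ be the one-step kernel that keeps it. Then $\Gamma_a=(\Gamma_aP_a^{J-1})U_a^{-1}P_a$ has finite price by Lemma 2. The value is a sum of $A^H$ quantities $\langle\Gamma_{e_1}\cdots\Gamma_{e_H},\varphi_e\rangle$, so Lemma 1 applies. We do not claim Theorem 4 for such options.

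## 7 Conclusion

Data collected with options can evaluate policies that do not use them, as long as the options are shorter than about $\pi/\eta$ steps. We have identified the exact minimax exponent in this regime. We have also shown that the effective horizon can be reduced to the expected number of hidden state changes.

The results are statistical, and we make no claim that Algorithm 1 is efficient or that its constants are small. They rely on time-homogeneous dynamics. The best exponent for a given $p$-exploratory policy remains open, since Theorem 3 matches Theorem 2 only for the persistent policy.

## A Proof of Theorem 1

Given real numbers $g_0,g_1,\dots$ with $|g_i|\le1$, we define two *counter environments*, labeled $+$ and $-$.

- The states are $0,1,2,\dots$ and two absorbing states, *good* and *bad*. The initial state is $0$.
- At an event under action 1, state $i$ moves to $i+1$.
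- At an event under any other action, state $i$ moves to *good* with probability $1/2\pm g_i/4$, and otherwise to *bad*.
- The absorbing states are observed, and all other states give the same blank observation.
- The reward is 1 in *good* and 0 elsewhere.

Write $z=1-\eta+\eta\zeta$ and $\bar g(t)=\mathbb E\,g_{\mathrm{Bin}(t,\eta)}$. Thus $\bar g(t)$ is the value at the polynomial $z^t$ of the linear functional $\zeta^i\mapsto g_i$.

Until absorption, the log carries no information about events at steps with action 1. The actions up to absorption and the time of absorption have the same joint distribution in both environments. Under a $J$-step policy, action 1 has been taken exactly $dJ$ times at absorption, for some integer $d\ge0$. Given the log so far, the probability of *good* is therefore
$$\tfrac12\pm\tfrac14\bar g(dJ).\tag{3}$$
This outcome is the only point at which the conditional distributions of the data differ.

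Under $\pi^\circ$, the two values differ by
$$\frac{|\bar g(1)|}{2H}\sum_{t=3}^H\big(1-(1-\eta)^{t-2}\big)\ge\frac{\eta\,|\bar g(1)|}{6}.\tag{4}$$

The hypothesis of the theorem gives $\zeta_0$ with $|\zeta_0|\le1$ such that $z_0=1-\eta+\eta\zeta_0$ is nonzero and has argument $\pi/J$. For $J\ge3$, take $z_0=(1-\eta)\cos(\pi/J)e^{\mathrm i\pi/J}$ when $\eta<1$. For $J=2$ or $\eta=1$, the origin is interior to the disc, so take any sufficiently small $z_0$ on the ray.

Set $g_i=\operatorname{Im}\zeta_0^i$. Then $\bar g(t)=\operatorname{Im}z_0^t$, which vanishes at every multiple of $J$ but not at $t=1$. The theorem follows from (3) and (4). ∎

## B Proof of Theorems 2 and 4

### B.1 Harmonic Measure

Let $F$ be either $F_{\eta,J}$ with $\eta<\eta_J$, or $F_\theta$ with $\theta<\pi$. Then $F$ is injective near the closed unit disc. For $\lambda$ near 1, the set $E_\lambda=F(\{|\zeta|\le\lambda\})$ is a closed Jordan domain with analytic boundary, and it misses $(-\infty,0]$.

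**Lemma 4.** *For each $R_*\ge1$, the function $(\lambda,R)\mapsto\omega_R(E_\lambda)$ is continuous at $(1,R_*)$.*

**Proof.** As $\lambda\downarrow1$, the hitting time of $E_\lambda$ tends to that of $E_1$ by continuity of paths. The same holds almost surely as $\lambda\uparrow1$, because Brownian motion crosses a smooth boundary immediately after hitting it. Likewise, the hitting time of $|u|=R$ is almost surely continuous at $R_*$.

The two limiting times can coincide only if the path visits $1$, the only point of $E_1$ with modulus at least 1. This has probability zero, so dominated convergence applies. ∎

We use the following classical facts. Let $E\subset\{|u|<R\}$ be a closed Jordan domain with analytic boundary that does not contain $0$. There is a conformal map $\Phi$ from the ring $\{|u|<R\}\setminus E$ onto an annulus $\{1<|v|<\rho\}$, with $\partial E$ corresponding to the inner circle. Put
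$$h=\log|\Phi|/\log\rho\ \text{ on the ring},\qquad h=0\ \text{ on }E.$$
Then $h$ is continuous, and it is harmonic on the ring with boundary values 0 and 1. Hence $h(0)=\omega_R(E)$. For $0<t<1$, the set $\{h<t\}$ is a Jordan domain bounded by the analytic curve $\{h=t\}$.

### B.2 Proof of Lemma 2

Fix an action and omit its subscript. Write $F=F_{\eta,J}$. Choose $\gamma<\gamma_1<h(0)$, put $\delta=(\gamma_1-\gamma)/2$, and choose radii with
$$\max\{R_b,\ \textstyle\max_E|u|\}<R_0<R_1<R.$$

*Step 1: functions of $U$.* For $f$ holomorphic near $E$, define $f(U)$ by substituting $K$ into the Taylor series of $f\circ F$ at 0. Since $\|K\|=1$, Cauchy's estimates on $|\zeta|=\lambda$ give
$$\|f(U)\|\le\frac{\lambda}{\lambda-1}\max_E|f|.\tag{5}$$
This definition respects sums and products, and it has the usual meaning for polynomials.

The domain $\{h<h(0)\}$ is simply connected, contains $1=F(1)$ and omits $0$. It therefore carries a logarithm with $\log1=0$. Consider the two functions
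$$f(u)=\frac1u\qquad\text{and}\qquad f(u)=1+\frac{e^{(\log u)/J}-1}{\eta}.$$
The first gives $f(U)=U^{-1}$. The second satisfies $f(F(\zeta))=\zeta$ near $\zeta=1$, and hence throughout $|\zeta|\le\lambda$, so it gives $f(U)=K$. Both are bounded by a constant on $\{h\le\gamma_1\}$, because $|e^{x/J}-1|\le|x|e^{|x|}/J$ and $1/(J\eta)\le B$. Let $f$ be either one.

*Step 2: splitting $f$.* Laurent expansion in the variable $\Phi$ gives, on $\{0<h<\gamma_1\}$,
$$f=\psi+\sum_{j\ge1}\alpha_j\Phi^j,\qquad \psi=\sum_{j\le0}\alpha_j\Phi^j.$$
By Cauchy's estimates, $|\alpha_j|\le C\rho^{-\gamma_1j}$ for $j\ge1$, and $|\alpha_j|\le C$ for $j\le0$. Thus $\psi$ is holomorphic on the whole ring, and it is bounded by a constant where $h\ge\delta$.

For $\chi$ holomorphic on the ring, define
$$(\mathcal C\chi)(u)=\frac1{2\pi\mathrm i}\oint_{h=t}\frac{\chi(v)}{v-u}\,dv,\qquad h(u)<t<1.$$
This does not depend on $t$, and it is holomorphic on $\{|u|<R\}$. Put $f_0=\mathcal C\psi$ and $f_j=\alpha_j\,\mathcal C(\Phi^j)$ for $j\ge1$.

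Cauchy's formula on the contour $h=\delta$ shows that $f=\sum_{j\ge0}f_j$ uniformly on $E$. That contour gives the first bound below. A fixed contour $h=t\ge\delta$ that surrounds $\{|u|\le R_1\}$ gives the second:
$$\max_E|f_j|\le C\rho^{(\delta-\gamma_1)j},\qquad \max_{|u|\le R_1}|f_j|\le C\rho^{(1-\gamma_1)j}.\tag{6}$$

*Step 3: converting to terms.* Write $f_j(u)=\sum_df_{j,d}u^d$, and put $\xi=R_0/R_1<1$. The kernel $U^d$ is an experiment with word $a^d$. By (1), (6) and Cauchy's estimates, the term $f_{j,d}U^d$ has cost at most $C\rho^{(1-\gamma_1)j}\xi^d$.

Choose an integer $N_0$ with $\xi^{N_0/2}\le1/\rho$. Then choose $\kappa>0$ with
$$e^\kappa\le\xi^{-1/2}\qquad\text{and}\qquad e^{\kappa N_0}<\rho^\delta.$$
Treat each monomial with $d>N_0j$ as a separate term. Since size is at most cost, their total contribution to the price is at most
$$C\rho^{(1-\gamma_1)j}\sum_{d>N_0j}\xi^{d/2}\le C\rho^{-\gamma_1j}.$$
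This also bounds their total size.

Treat the remaining polynomial $\sum_{d\le N_0j}f_{j,d}U^d$ as one term. It has length at most $N_0j$ and cost at most $C\rho^{(1-\gamma_1)j}$. By (5), (6) and the preceding bound, its size is at most $C\rho^{(\delta-\gamma_1)j}$. Its contribution to the price is at most
$$Ce^{\kappa N_0j}\rho^{(\gamma-\gamma_1+(1-\gamma)\delta)j}\le C\big(e^{\kappa N_0}\rho^{-\delta}\big)^j.$$

Both contributions are summable in $j$. By (5), the terms sum to $f(U)$ in every $\eta$-slow environment. ∎

### B.3 Proof of Lemma 3

Again omit the action. Since $\|P-I\|\le2\eta<1$, the power series for $\Lambda=\log P$ converges, and $\|\Lambda\|\le\ell:=-\log(1-2\eta)$. For $1\le L\le J$, define
$$X(x)=\big(Ye^{x\Lambda}\big)^Le^{-xL\Lambda},$$
so that $X(0)=Y^L$. The coefficient of $x^k$ in $X(x)$ has norm at most $(2L\ell)^k/k!$.

Let $\Delta$ be the forward difference in $x$, and put $q=e^{2L\ell}-1$. Every forward difference of $x^k$ is nonnegative for $x\ge0$. Hence
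$$\|\Delta^jX(x)\|\le\Delta^je^{2L\ell x}=e^{2L\ell x}q^j\qquad(x\ge0).$$
Suppose that $q<1$. Iterating the identity $\Delta^jX(0)=\Delta^jX(1)-\Delta^{j+1}X(0)$ leaves a remainder that tends to zero. Therefore
$$Y^L=\sum_{j\ge0}(-1)^j\big(\Delta^jX(1)\,U^{j+1}\big)\,U^{-(j+1)}.\tag{7}$$

For an integer $1\le x\le j+1$, we have
$$X(x)U^{j+1}=(YP^x)^LP^{(j+1)J-xL}.$$
This is the experiment with word $a^{j+1}$ that keeps the readings at steps $1,1+x,\dots,1+(L-1)x$. So $\Delta^jX(1)\,U^{j+1}$ is a term of length $j+1$, cost at most $C2^jR_0^{j+1}$, and size at most $2q^j$. By (7) and Lemma 2,
$$[Y^L]\le\sum_{j\ge0}e^{\kappa(j+1)}\big(C2^jR_0^{j+1}\big)^\gamma(2q^j)^{1-\gamma}[U^{-1}]^{j+1}\le C\sum_{j\ge0}\big(Cq^{1-\gamma}\big)^j.$$
Since $L\ell\le BL/J$, there is a constant $\alpha\in(0,1]$ such that $q<1$ and $Cq^{1-\gamma}\le1/2$ whenever $L\le\alpha J$. For these $L$, the price of $Y^L$ is bounded by a constant.

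The price is also bounded for $L=1$, whatever $J$ is, because $Y=(YP^J)U^{-1}$.

Finally, cut a general $L$ into blocks of length at most $\max\{1,\lfloor\alpha J\rfloor\}$. This number is at least $\alpha J/2$, so $1+2L/(\alpha J)$ blocks suffice. Submultiplicativity completes the proof. ∎

### B.4 Completing the Proofs

Assume (S). By Lemmas 2 and 3, and since $\sum_iL_i=H$, each product in (2) has price at most $C^{2N+1+H/J}$. The total price in (2) is therefore at most
$$C^{1+H/J}\sum_T\eta^N(1-\eta)^{H-1-N}(AC^2)^N\le C^{1+H/J}e^{AC^2\eta H}.$$
Since $\eta H\le\ell H\le BH/J$, this is at most $C^{1+H/J}$ after enlarging $C$. Choose expansions within a factor 2 of these prices. Lemma 1 then gives MSE at most $C^{1+H/J}n^{-\gamma}$, with a larger $C$, from the first $\gamma\log n/(2\kappa)$ options of each episode. It remains to verify (S).

*Theorem 2.* Apply Lemma 4 to $F_{\eta,J}$. Choose $R$ slightly above $R_b$, and then $\lambda$ slightly above 1, so that $E=E_\lambda$ lies in $\{|u|<R\}$ and $\omega_R(E)>\gamma$. We have $\eta<\eta_J\le1/2$, and $B$ may depend on $\eta$ and $J$. So (S) holds.

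*Theorem 4.* We may take $\eta=\theta/J$. Apply Lemma 4 to $F_\theta$ in the same way, obtaining $R>R_b$ and $E=E_{\lambda'}$ with $\lambda'>1$. Fix $1<\lambda<\lambda'$. Since $F_{\theta/J,J}\to F_\theta$ locally uniformly, $F_{\theta/J,J}(\{|\zeta|\le\lambda\})\subset E$ for all large $J$. For large $J$ we also have $\eta\le1/4$, which gives $J\ell\le4\theta$. So (S) holds with $B=\max\{4\theta,1/\theta\}$, and none of $E,R,\lambda,B$ depends on $J$.

For the last claim, take $\lambda_-<1<\lambda_+$ near 1. For large $J$, local uniform convergence gives $\Omega_{\theta/J,J}\subset E_{\lambda_+}$, and Rouché's theorem gives $E_{\lambda_-}\subset\Omega_{\theta/J,J}$. Lemma 4 now shows that $\omega(\theta/J,J)\to\omega_1(\Omega_\theta)$. Theorem 3 rules out any larger exponent. ∎

## C Proof of Theorem 3

We first record the form of Le Cam's two-point method that we need.

**Lemma 5.** *Suppose that the data in two environments have identical conditional distributions, except for at most one binary outcome per episode. Given all earlier data, this outcome in episode $i$ has probability $1/2\pm x_i$, with $|x_i|\le1/4$. Set $x_i=0$ if there is no such outcome. If $\sum_i\mathbb E_+x_i^2\le1/64$, then every estimator has MSE at least $(V_+-V_-)^2/8$ in one of the environments.*

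**Proof.** The Kullback–Leibler divergence between the two Bernoulli distributions is at most $4x_i^2/(1/4-x_i^2)\le64x_i^2/3$. By the chain rule, the total divergence is at most $1/3$. By Pinsker's inequality, the two data distributions have common mass at least $1/2$. Integrate the inequality
$$(\widehat V-V_+)^2+(\widehat V-V_-)^2\ge(V_+-V_-)^2/2$$
against this common mass. ∎

For a polynomial, let $\|\cdot\|_1$ be the sum of the absolute values of its coefficients. As before, $z=1-\eta+\eta\zeta$, and expressions in $z$ are regarded as polynomials in $\zeta$. It suffices to prove the theorem for $\gamma<1$.

**Lemma 6.** *Let $\omega(\eta,J)<\gamma<1$. There is $c_1>0$ such that, for every polynomial $p$ and every $\delta\in(0,1]$,*
$$\|z-p(z^J)\|_1+\delta\|p\|_1\ge c_1\delta^\gamma.$$

**Proof.** Call the left side $\varepsilon$. By Lemma 4 for $F_{\eta,J}$, choose $\lambda<1$ and $R<1$ such that $E_\lambda\subset\{|u|<R\}$ and $\omega_R(E_\lambda)<\gamma$. Let $h$ be the corresponding function from Section B.1. Constants below do not depend on $p$ or $\delta$.

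On $\Omega_{\eta,J}$ we have $|p(u)-u^{1/J}|\le\varepsilon$, with the principal root. On the unit disc we have $|p|\le\varepsilon/\delta$. The operator $Ju\frac{d}{du}-1$ annihilates $u^{1/J}$. By Cauchy's estimates, the polynomial
$$q(u)=Ju\,p'(u)-p(u)$$
therefore satisfies $|q|\le C\varepsilon$ on $E_\lambda$, and $|q|\le C\varepsilon/\delta$ on $\{|u|\le R\}$.

The maximum principle for the subharmonic function $\log|q|$ gives $|q(u)|\le C\varepsilon\delta^{-h(u)}$. Hence
$$|q|\le C\varepsilon\delta^{-\gamma}\quad\text{on }W=\{h<\gamma\},$$
which is a Jordan domain containing both $0$ and $E_\lambda$.

Fix $r>0$ with $\{|u|\le2r\}\subset W$. The coefficients satisfy $q_k=(Jk-1)p_k$, and $|Jk-1|\ge1$ for all $k\ge0$. So
$$|p(r)|\le\sum_k|q_k|r^k\le C\varepsilon\delta^{-\gamma}.$$

Fix a smooth path in $W\setminus\{0\}$ from $r$ to $u_0=(1-\eta)^J\in E_\lambda$. Continue a branch of $u^{-1/J}$ along it, and integrate the identity
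$$\big(p(u)\,u^{-1/J}\big)'=J^{-1}q(u)\,u^{-1-1/J}.$$
This gives $|p(u_0)|\le C\varepsilon\delta^{-\gamma}$. On the other hand, $|p(u_0)|\ge1-\eta-\varepsilon$. Therefore $1-\eta\le(C+1)\varepsilon\delta^{-\gamma}$. ∎

*Part (a).* Put $\delta=1/(2\sqrt n)$. On real polynomials in $\zeta$, define the seminorm
$$\mathcal N(\psi)=\inf_p\big\{\|\psi-p(z^J)\|_1+\delta\|p\|_1\big\},$$
where $p$ ranges over real polynomials. By the Hahn–Banach theorem, there is a linear functional $g$ with $|g(\psi)|\le\mathcal N(\psi)$ for all $\psi$, and $g(z)=\mathcal N(z)$. Set $g_i=g(\zeta^i)$. Taking $p=0$, taking $p(u)=u^d$, and applying Lemma 6 give, respectively,
$$|g_i|\le1,\qquad|\bar g(dJ)|\le\delta\ \text{ for all }d\ge0,\qquad\bar g(1)\ge c_1\delta^\gamma.$$
Use the counter environments of Appendix A. By (3), $x_i^2\le\delta^2/16=1/(64n)$, however the options are chosen. By (4), the values differ by at least $\eta c_1\delta^\gamma/6$. Lemma 5 gives the claim.

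*Part (b).* Let $p$ have degree at most $d$, and suppose that $\|z-p(z^J)\|_1\le1$. Then $|p|\le2$ on $\Omega_{\eta,J}$, which contains a disc. Cauchy's estimates at the center of that disc, followed by re-expansion at $0$, give $\|p\|_1\le C^{d+1}$, where we may take $C\ge\max\{1,c_1\}$.

Apply Lemma 6 with $\delta^{1-\gamma}=c_1/(2C^{d+1})$. It gives
$$\|z-p(z^J)\|_1\ge c_1\delta^\gamma/2\ge c_2^{d+1}$$
for some $c_2\in(0,1)$. So $z$ is at distance at least $c_2^{d+1}$ from the span of $1,z^J,\dots,z^{dJ}$.

By the Hahn–Banach theorem, there is a sequence with $|g_i|\le1$ such that $\bar g$ vanishes at $0,J,\dots,dJ$ and $\bar g(1)\ge c_2^{d+1}$. The claim follows from (3) and (4). ∎

## D Proof of Theorem 5

Label the actions $+1$ and $-1$. In both parts, the hidden state records the actions taken at the first $k$ events, and these determine a number $\sigma\in[-1,1]$. At event $k+1$, the state moves to *good* with probability $1/2\pm\sigma/4$, and otherwise to *bad*. The absorbing states and the rewards are as in Appendix A.

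Consider a policy that always achieves $\sigma=1$. With probability $\beta$, it is absorbed within the first $H/2$ transitions. Its values in the two environments therefore differ by at least $\beta/4$. It remains to check the hypothesis of Lemma 5.

*Part (a).* Let observations be blank before absorption, and let $\sigma$ be the product of the $k$ recorded actions. The policy that always takes $+1$ achieves $\sigma=1$.

Let $\tau$ be the time of event $k+1$. Given $\tau$ and the actions, the first $k$ event times form a uniform $k$-subset of $\{1,\dots,\tau-1\}$. So $4x_i$ is the average of $\prod_{t\in S}a_t$ over all such subsets $S$. These products are orthonormal under uniform actions, and hence
$$\mathbb E\,x_i^2\le\frac1{16}\sum_{t\ge k+1}\frac{\Pr(\tau=t)}{\binom{t-1}{k}}=\frac1{16}\sum_{t\ge k+1}\eta^{k+1}(1-\eta)^{t-1-k}=\frac{\eta^k}{16}.$$
Lemma 5 applies when $n\le\eta^{-k}/4$.

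*Part (b).* Let the observation before absorption be the number of events so far. For a word $e\in\{\pm1\}^k$, let $\sigma=1$ if the recorded actions spell $e$, and $\sigma=0$ otherwise. The policy that takes $e_{j+1}$ while the observation is $j<k$ achieves $\sigma=1$.

The distribution of the log before absorption does not depend on $e$. So there is a word $e$ that the behavior policy spells with probability at most $2^{-k}$. For this word, $\mathbb E\,x_i^2\le2^{-k}/16$, and Lemma 5 applies when $n\le2^k/4$. ∎
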